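\documentclass[fleqn,12pt,letterpaper]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=2.54cm]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\pto}{\overset{\PP}{\longrightarrow}}

\begin{document}

\title{Long memory or the shape of roughness?\\
What the Cauchy class estimates from high-frequency data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Cauchy class of stationary Gaussian processes is used to separate the roughness of volatility, $H<1/2$, from its memory, $\beta$. We study it under sampling at a mesh $\Delta\to0$ over a span $T\geq1$, and we prove local asymptotic normality and efficiency of exact maximum likelihood. The optimal rate for $\beta$ is $T^{1/2}$ if $H>1/4$, where $T\to\infty$ is required. It is $(T\log(1/\Delta))^{1/2}$ if $H=1/4$, and $(T\Delta^{4H-1})^{1/2}$ if $H<1/4$. A free time scale moves the threshold to $1/8$. The extra information comes from short lags. If the data are Gaussian with $H<1/4$ and a two-term spectral tail, the limit of the estimator depends on that tail alone, however long the span. A short-memory fractional Ornstein-Uhlenbeck process with $H<1/4$ drives it to the strongest memory that the parameter space permits. Composite likelihood with fixed lags also reports spurious long memory. Finally, we find the minimax rate for $\beta$ when volatility is latent, for $H\neq1/4$, a fixed time scale, and prices without drift, leverage, jumps or noise.

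\bigskip\noindent\textbf{JEL Classification}: C13; C22; C58.

\medskip\noindent\textbf{Keywords}: Cauchy class; local asymptotic normality; long memory; misspecification; roughness; stochastic volatility.
\end{abstract}

\section{Introduction}

Two accounts of volatility have competed for a decade. In one, its autocovariance function (ACF) decays too slowly to be integrable (Comte and Renault, 1998). In the other, its paths are rougher than those of a Brownian motion (Gatheral, Jaisson and Rosenbaum, 2018). The fractional Ornstein-Uhlenbeck (fOU) process can represent only one of these features at a time. The Cauchy class of Gneiting and Schlather (2004) has one parameter, $H$, for the ACF at the origin and another, $\beta$, for the ACF at infinity. It therefore appears to let the data decide.

Bennedsen, Lunde and Pakkanen (2022) brought this class to volatility. Bennedsen, Christensen and Christensen (2026), henceforth BCC, fit it by composite likelihood to intraday variance and trading volume, sampled as often as every 15 seconds. They find a small $H$ and a small $\beta$, and conclude that both features are present. Their theory keeps the mesh $\Delta$ fixed, as does the exact likelihood theory of Takabatake, Yu and Zhang (2025). This leaves open how much high-frequency data reveal about $\beta$, and whether what they reveal is memory.

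We answer both questions as $\Delta\to0$, with no relation imposed between $\Delta$ and the span $T\geq1$. First, we derive the efficiency bound for $\beta$ and show that the exact maximum likelihood estimator (MLE) attains it whenever the information diverges. There is a phase transition at $H=1/4$. Above it, the information is proportional to $T$. Below it, the information is proportional to $T\Delta^{4H-1}$, so the memory parameter can be estimated consistently from a single day. All ten Cauchy estimates of $H$ tabulated by BCC lie below $1/4$.

Second, we show that this precision says nothing about memory. Let the true process be Gaussian with $H<1/4$ and a two-term expansion of its spectral density at infinity. The MLE of $\beta$ then converges to an explicit function of that expansion. The spectrum can be altered at will on any bounded set of frequencies without moving the limit. For an fOU process with $H<1/4$, which has short memory, the limit is the smallest admissible $\beta$. The estimator of BCC has a related defect for every $H<1/2$. As $T\to\infty$, it measures the ratio of a local scale coefficient to the variance, provided that ratio is an admissible value of $\beta$.

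Third, we treat volatility as latent, which BCC leave for future work. For a continuous price without drift, leverage or noise, we obtain the minimax rate for $\beta$ when $H\neq1/4$. The threshold survives. With $n$ returns on a fixed interval and $H<1/4$, the rate is $n^{(1-4H)/(4H+2)}$.

The number $1/4$ is familiar from the equivalence of Gaussian measures (Cheridito, 2001; van Zanten, 2007). The closest work is in spatial statistics. Bevilacqua and Faouzi (2019) study the Cauchy class on a fixed domain in the range that corresponds to $H>1/4$. Anderes (2010) shows by quadratic variations that a second variogram coefficient can be consistently estimated when its exponent is close enough to the first. That mechanism underlies consistency here, and the principle that infill likelihoods favor high frequencies goes back at least to Stein (1999). High-frequency local asymptotic normality is known for other models (Brouste and Fukasawa, 2018; Cai, Shang and Zhang, 2026; Simas and Wallin, 2026). Gatheral, Jaisson and Rosenbaum (2018) show by simulation that roughness can mislead classical estimators of memory. To our knowledge, the efficiency bounds for $\beta$, the limits under misspecification, and the rate from prices are new.

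Section \ref{sec:theory} presents the model and the likelihood theory. Section \ref{sec:sv} turns to the fOU process, composite likelihood, and latent volatility. Section \ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{Theoretical framework}\label{sec:theory}

We first describe the behavior of the Cauchy class at short lags. We then define the sampling scheme and state the limit theory.

\subsection{The Cauchy class}

Let $Y=(Y_t)_{t\in\R}$ be a stationary Gaussian process with mean $\mu$ and ACF
\begin{equation*}
\gamma(h)=\nu^2(1+s|h|^a)^{-p},\qquad a=2H\in(0,1),\qquad p=\beta/a>0.
\end{equation*}
It has long memory if $\beta\leq1$. BCC write $\alpha=H-1/2$ and set $s=1$. We index their model by $J=1$, and the model with a free time scale $s>0$ by $J=2$. Near the origin,
\begin{equation}\label{eq:variogram}
\gamma(0)-\gamma(h)=c\big(h^a-d_1h^{2a}+d_2h^{3a}-\cdots\big),
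\end{equation}
where $c=\nu^2ps$, $d_1=s(p+1)/2$ and $d_2=s^2(p+1)(p+2)/6$. Thus, $\beta$ can be read off $a$ and $d_1,\dots,d_J$.

Let $F(\lambda)=\int\gamma(h)e^{-i\lambda h}\dd h$ be the spectral density, and put
\begin{equation*}
k_x=2\Gamma(1+x)\sin(\pi x/2),\qquad
\varphi_x(\omega)=k_x\sum_{j\in\mathbb{Z}}|\omega+2\pi j|^{-1-x}.
\end{equation*}
Expansions of $F$ are given by Lim and Teo (2009). We need a differentiable version.

\begin{lemma}\label{lem:tail}
Locally uniformly in $(a,\beta,s)$, for $\lambda\geq1$,
\begin{equation*}
F(\lambda)=c\lambda^{-1}\big(k_a\lambda^{-a}-d_1k_{2a}\lambda^{-2a}
+d_2k_{3a}\lambda^{-3a}+O(\lambda^{-7a/2})\big).
\end{equation*}
The remainder keeps its order after differentiation in $(a,\beta,s)$ and in $\log\lambda$.
\end{lemma}

\subsection{Exact likelihood}

\begin{assumption}\label{ass:design}
We observe $Y_0,Y_\Delta,\dots,Y_{n\Delta}$, where $\Delta\to0$ and $T=n\Delta\geq1$. The parameter space $\Theta$ is given by $\nu>0$, $H\in[H_-,H_+]\subset(0,1/2)$, $\beta\in[\beta_-,\beta_+]\subset(0,\infty)$ and $s\in[s_-,s_+]\subset(0,\infty)$. The intervals are nondegenerate, except that $s_\pm=1$ if $J=1$.
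\end{assumption}

If $\mu$ is known, the MLE maximizes the exact Gaussian likelihood of the sample over $\Theta$. If $\mu$ is unknown, it maximizes the exact likelihood of the $n$ increments. Our results are the same in the two cases.

\subsection{Asymptotic theory}

Define the rate
\begin{equation*}
R(x,\Delta)^2=
\begin{cases}
T\Delta^{2x-1}, & x<1/2,\\
T\log(1/\Delta), & x=1/2,\\
T, & x>1/2.
\end{cases}
\end{equation*}
We use the coordinates $\vartheta=(\eta,a,b)$. Here $\eta=\log(c\Delta^a)$, while $b=b_1=\beta$ if $J=1$ and $b=(b_1,b_2)=(d_1,\beta)$ if $J=2$. Partial derivatives refer to these coordinates unless otherwise stated. Put $q_i=\partial d_i/\partial b_i$, so that $q_J=1/(2a)$ if $J=1$ and $q_J=-s^2/(6a)$ if $J=2$. Given a true value $\vartheta_0$, set
\begin{equation*}
r_\eta=r_a=\sqrt n,\qquad r_{b_i}=R(ia_0,\Delta),\qquad r_n=r_{b_J}.
\end{equation*}
The local parameter $u$ has entries $u_\iota=r_\iota(\vartheta_\iota-\vartheta_{0,\iota})$, and $L(u)$ is the likelihood ratio of $\vartheta$ to $\vartheta_0$.

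\begin{theorem}\label{thm:lan}
Let Assumption \ref{ass:design} hold, and let $Y$ be in the Cauchy class with a parameter interior to $\Theta$. Suppose $r_n\to\infty$, which is automatic if $JH\leq1/4$. Then there are a positive definite matrix $\mathcal I$ and vectors $S_n\overset{d}{\longrightarrow}N(0,\mathcal I)$ such that, for every $u$,
\begin{equation*}
\log L(u)=u^\top S_n-\tfrac12u^\top\mathcal Iu+o_\PP(1).
\end{equation*}
The MLE satisfies $\hat u=\mathcal I^{-1}S_n+o_\PP(1)$. In particular,
\begin{equation*}
r_n(\hat\beta-\beta)\overset{d}{\longrightarrow}N(0,1/I_\beta),
\end{equation*}
where $r_n$ and $I_\beta$ are as follows.
\begin{enumerate}
\item If $JH<1/4$, then $r_n^2=T\Delta^{4JH-1}$ and
\begin{equation*}
I_\beta=\frac{q_J^2}{4\pi}\min_\psi\int_{-\pi}^{\pi}
\Big(\frac{\varphi_{(J+1)a}}{\varphi_a}-\psi\Big)^2\dd\omega.
\end{equation*}
The minimum is over the span of $\partial_a\log\varphi_a$ and $\varphi_{ia}/\varphi_a$, $1\leq i\leq J$.
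\item If $JH=1/4$, then $r_n^2=T\log(1/\Delta)$ and $I_\beta=(q_Jk_{(J+1)a}/k_a)^2/(2\pi)$. For $J=1$ this equals $4/\pi^2$.
\item If $JH>1/4$, then $r_n^2=T$ and
\begin{equation*}
I_\beta=\frac1{4\pi}\min_\psi\int_\R(\partial_\beta\log F-\psi)^2\dd\lambda.
\end{equation*}
The minimum is over multiples of $\partial_{d_1}\log F$ if $J=2$ and $H>1/4$. Otherwise $\psi=0$.
\end{enumerate}
If instead $JH>1/4$ and $T$ is bounded, no estimator of $\beta$ is consistent throughout a neighborhood of the true parameter.
\end{theorem}

By the convolution theorem, no regular estimator has a smaller asymptotic variance than $1/I_\beta$, even if $\mu$ is known. In case 3 the information is an integral over fixed frequencies, and it grows only with the span. In case 1 it is collected at frequencies of order $1/\Delta$. For $J=1$ it then does not even depend on $\beta$.

This suggests that, in case 1, the estimator disregards the feature that $\beta$ is meant to describe. To confirm it, we take the true process outside the Cauchy class.

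\begin{assumption}\label{ass:truth}
$Y$ is stationary and Gaussian with a spectral density $F_0$. For some $c_0>0$, $\bar d\in\R$ and $a_0=2H_0$ with $H_0\in(H_-,H_+)$,
\begin{equation*}
F_0(\lambda)=c_0\lambda^{-1}\big(k_{a_0}\lambda^{-a_0}-\bar d\,k_{2a_0}\lambda^{-2a_0}
+o(\lambda^{-2a_0})\big),\qquad\lambda\to\infty.
\end{equation*}
\end{assumption}

On bounded sets $F_0$ need only be integrable. The memory of $Y$ is therefore unrestricted.

\begin{theorem}\label{thm:mis}
Let Assumptions \ref{ass:design} and \ref{ass:truth} hold with $H_0<1/4$. If $J=2$ and $H_0>1/8$, suppose also that $T\to\infty$. Then the MLE of $H$ converges in probability to $H_0$. The MLE of $d_1$ converges in probability to the point of $[d_-,d_+]$ nearest to $\bar d$, where $d_\pm=s_\pm(1+\beta_\pm/a_0)/2$. Consequently:
\begin{enumerate}
\item If $J=1$, then $\hat\beta$ converges in probability to the point of $[\beta_-,\beta_+]$ nearest to $2H_0(2\bar d-1)$.
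\item If $\bar d=0$, then $\hat\beta\pto\beta_-$ for both $J=1$ and $J=2$.
\end{enumerate}
\end{theorem}

A misspecified parametric estimator of memory is usually biased. Theorem \ref{thm:mis} says more: the true memory has no influence on the limit, however fast $T$ grows. For $J=1$, every combination of a true memory and a reported value in $[\beta_-,\beta_+]$ occurs for some $F_0$.

\begin{remark}
With $T$ fixed, consistency in Theorem \ref{thm:lan} rests entirely on the functional form. The function $\gamma$ is convex and decreasing on $(0,\infty)$. Continue it beyond lag $T$ by an exponential with the same value and slope. By P\'olya's criterion the result is an ACF. It has short memory and gives the same law on $[0,T]$.
\end{remark}

\section{Consequences for stochastic volatility}\label{sec:sv}

We now interpret $Y$ as the log-spot variance.

\subsection{The fOU process}

The fOU process with mean reversion $\kappa>0$ has a spectral density proportional to $|\lambda|^{1-2H_0}/(\kappa^2+\lambda^2)$. Its ACF is integrable if $H_0\leq1/2$ (Cheridito, Kawaguchi and Maejima, 2003). It satisfies Assumption \ref{ass:truth} with $\bar d=0$. Hence, for $H_0<1/4$ and $\beta_-<1$, Theorem \ref{thm:mis} shows that the fitted Cauchy model reports both roughness and long memory, whatever the value of $\kappa$. Adding an independent fOU factor with Hurst index above $2H_0$ leaves $\bar d=0$. The limit is thus the same whether the added factor has short or long memory.

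The estimator of BCC has a different limit. Fix finitely many tuples $(0,j_2,\dots,j_m)$ of increasing integers, such that the differences within tuples take at least two positive values. The maximum composite likelihood estimator (MCLE) maximizes the sum of the log-densities of $(Y_{i\Delta},Y_{(i+j_2)\Delta},\dots,Y_{(i+j_m)\Delta})$, taken over all tuples and all available $i$.

\begin{theorem}\label{thm:cl}
Let Assumptions \ref{ass:design} and \ref{ass:truth} hold with $J=1$, a known mean and $T\to\infty$. Put $\beta^*=2H_0c_0/\var(Y_0)$. If $\beta^*\in(\beta_-,\beta_+)$, then $\hat H_{\mathrm{MCLE}}\pto H_0$ and $\hat\beta_{\mathrm{MCLE}}\pto\beta^*$. For the fOU process,
\begin{equation*}
\beta^*=\kappa^{2H_0}/\Gamma(2H_0).
\end{equation*}
\end{theorem}

This holds for every $H_0<1/2$. Within the Cauchy class with $s=1$ we have $\beta^*=\beta$. For the fOU process, $\beta^*<1$ whenever $\kappa\leq1$. The fOU model that BCC fit to the variance of Bitcoin has $\kappa=0.00652$ and $H_0=0.125$. It has short memory, yet $\beta^*\approx0.08$.

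\subsection{Latent volatility}

Suppose that $Y$ is in the Cauchy class with $J=1$, and that we observe only the log-prices $X_0,X_\Delta,\dots,X_{n\Delta}$ from
\begin{equation*}
\dd X_t=\exp(Y_t/2)\,\dd B_t.
\end{equation*}
Here $B$ is a Brownian motion independent of $Y$. We retain $\Delta\to0$ and $T\geq1$, and we also restrict $\nu$ to a compact interval in $(0,\infty)$. Put
\begin{equation*}
\varrho_n=R\big(2H,\Delta^{1/(1+2H)}\big).
\end{equation*}

\begin{theorem}\label{thm:price}
In this model the following statements hold.
\begin{enumerate}
\item For each interior parameter $\theta_0$ there are $\epsilon>0$ and parameters $\theta_n$, with the same $(\mu,c,H)$ and with $\beta$ larger by $2\epsilon/\varrho_n$, such that every estimator $\tilde\beta$ satisfies, for all large $n$,
\begin{equation*}
\max_{\theta\in\{\theta_0,\theta_n\}}
\PP_\theta\big(\varrho_n|\tilde\beta-\beta|\geq\epsilon\big)\geq1/4.
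\end{equation*}
\item There is an estimator, which uses no knowledge of $(\mu,\nu,H)$, with $\varrho_n(\tilde\beta-\beta)=O_\PP(1)$. This holds uniformly on compact sets of parameters with $H<1/4$ and, if $T\to\infty$, on compact sets with $H>1/4$.
\end{enumerate}
\end{theorem}

In terms of the rate, latency replaces the mesh $\Delta$ by $\Delta^{1/(1+2H)}$. The same scale governs the estimation of $H$ in Gloter and Hoffmann (2007) and Chong et al.\ (2024), and our estimator adapts their use of wavelet energies. It is based on the energies of log-squared returns at three adjacent scales. Their slope on a logarithmic plot gives $H$, and their curvature gives $\beta$. At $H=1/4$ we claim only the lower bound.

\section{Conclusion}\label{sec:conclusion}

The Cauchy class separates roughness from memory as properties of an ACF. For $H<1/4$, its high-frequency likelihood does not. With a fixed time scale, the memory parameter is then estimated very precisely, from the way in which roughness departs from an exact power law. A short-memory fOU process with $H<1/4$ is reported as having long memory by the exact likelihood and, for moderate $\kappa$, by the composite likelihood.

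These results do not show that volatility lacks long memory. They are also limits as $\Delta\to0$, and $\Delta^{2H}$ is not small at a two-hour mesh. They do show that a small fitted $\beta$ does not become evidence of long memory as the data are sampled more often. Such evidence has to come from low frequencies. Comparing $\hat\beta$ with a low-frequency estimate would be a natural specification check. The exact efficiency constant from prices, and the effect of leverage, are left open.

\appendix

\section{Mathematical proofs}

We write $C$ and $\epsilon$ for large and small positive constants, which may change from line to line. We enclose $\Theta$ in a set $\mathcal B$ on which $\eta\in\R$ and $(a,b)$ ranges over a compact box in $(0,1)\times(0,\infty)^J$. Every point of $\mathcal B$ is a Cauchy model, and $a_-$ is the smallest value of $a$. On $\mathcal B$, each $q_i$ has a fixed sign and is bounded away from zero. For $\omega\in[-\pi,\pi]$, we write $\lambda=|\omega|/\Delta$.

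\begin{proof}[Proof of Lemma \ref{lem:tail}]
Let $G$ be gamma distributed with shape $p$, and let $S$ be an independent positive stable variable with $\E e^{-hS}=e^{-h^a}$. Then $\gamma(h)=\int_0^\infty e^{-xh}w(x)\dd x$, where $w/\nu^2$ is the strictly positive density of $(sG)^{1/a}S$. Hence
\begin{equation}\label{eq:mix}
F(\lambda)=\int_0^\infty\frac{2x}{x^2+\lambda^2}\,w(x)\dd x.
\end{equation}
Put $N(z)=\nu^2s^{-z}\Gamma(z)\Gamma(p-z)/\Gamma(p)$. The Mellin-Barnes formula reads $\gamma(h)=(2\pi i)^{-1}\int N(z)h^{-az}\dd z$, along a vertical line with $0<\operatorname{Re}z<\min(p,1/a)$. By Fubini's theorem,
\begin{equation*}
w(x)=\frac1{2\pi i}\int\frac{N(z)}{\Gamma(az)}x^{az-1}\dd z,\qquad
F(\lambda)=-\frac1{2\pi i}\int N(z)k_{-az}\lambda^{az-1}\dd z.
\end{equation*}
The integrands and their derivatives decay exponentially in $|\operatorname{Im}z|$, and the singularity at $z=0$ is removable in both. Move the second line to $\operatorname{Re}z=-15/4$. The poles at $-1,-2,-3$ give the three stated terms. Each differentiation of the remaining integral costs at most a factor $1+\log\lambda$.
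\end{proof}

We record some consequences. In the integral for $w$, move the line past $z=p$ or past $z=-1$. Together with positivity, this gives
\begin{equation*}
w(x)\asymp c\min(x^{\beta-1},x^{-1-a}),\qquad
|\partial w(x)|\leq C(1+|\log x|)w(x),
\end{equation*}
where $\partial$ is a derivative in $(a,b)$ at fixed $c$. For $\lambda\leq1$, split \eqref{eq:mix} at $\lambda$ and $1$ to obtain
\begin{equation*}
F(\lambda)\asymp c\int_{\lambda/2}^1x^{\beta-2}\dd x,\qquad
|\partial F|+|\lambda\partial_\lambda\partial F|\leq C(1+|\log\lambda|)F.
\end{equation*}
In particular, $F(\lambda)\leq C(\lambda/\lambda')^{\epsilon-1}F(\lambda')$ for $\lambda\leq\lambda'\leq1$.

The sampled process has autocovariances $(2\pi)^{-1}\int e^{ij\omega}f_\vartheta(\omega)\dd\omega$, where
\begin{equation*}
f_\vartheta(\omega)=\frac1\Delta\sum_{j\in\mathbb Z}F\Big(\frac{\omega+2\pi j}{\Delta}\Big)
=\int_0^\infty\frac{\sinh(\Delta x)}{\cosh(\Delta x)-\cos\omega}\,w(x)\dd x.
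\end{equation*}
The $j$th term of the sum is at most $C(1+|j|)^{-1-a}$ times the term $j=0$. Thus $f_\vartheta\asymp F(\lambda)/\Delta$, and $f=f_\vartheta$ has the properties
\begin{equation}\label{eq:weight}
\begin{split}
&f\text{ is decreasing and }\sin^2(\omega/2)f\text{ is increasing on }(0,\pi],\\
&f(\omega)\leq C(n\omega)^{\epsilon-1}f(1/n)\quad\text{for }0<\omega\leq1/n.
\end{split}
\end{equation}
These are inherited by sums of two such densities. Summing the bounds on $\partial F$ over $j$ gives, uniformly on $\mathcal B$,
\begin{equation}\label{eq:envelope}
|\partial_\iota\log f_\vartheta|+|\omega\partial_\omega\partial_\iota\log f_\vartheta|
\leq CE_\iota(\omega).
\end{equation}
Here $E_\eta=1$ and $E_a=1+|\log|\omega||$, while $E_{b_i}$ equals $\lambda^{-ia}$ for $\lambda\geq1$ and $1+|\log\lambda|$ for $\lambda\leq1$.

Next, we need trace approximations that are uniform in $\Delta$ and $T$. Let $\mathcal P$ be the space of polynomials in $e^{i\omega}$ of degree at most $n$. When increments are used, we also require them to vanish at $\omega=0$. Let $\Pi$ be the orthogonal projection of $L^2(f\dd\omega/2\pi)$ onto $\mathcal P$, and let $K$ be its kernel. For a real even function $g$, put
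\begin{equation*}
M_g=\Pi g\Pi,\qquad \K(\omega)=K(\omega,\omega)f(\omega),\qquad
\|g\|_\K^2=\frac1{2\pi}\int g^2\K\,\dd\omega.
\end{equation*}
If $\Sigma_f$ is the covariance matrix of the data under $f$, then $M_g$ is represented by $\Sigma_f^{-1/2}\Sigma_{gf}\Sigma_f^{-1/2}$. Moreover, $\tr M_g=(2\pi)^{-1}\int g\K\,\dd\omega$. With $\|\cdot\|_F$ the Frobenius norm,
\begin{equation}\label{eq:defect}
[g]^2:=\|g\|_\K^2-\|M_g\|_F^2
=\frac1{8\pi^2}\iint|g(\omega)-g(\omega')|^2|K(\omega,\omega')|^2
f(\omega)f(\omega')\dd\omega\dd\omega'.
\end{equation}
Hence $[\cdot]$ is a seminorm that vanishes on constants and is bounded by $\|\cdot\|_\K$. Parts (i) and (ii) of the next lemma are estimates of Christoffel functions in the spirit of M\'at\'e, Nevai and Totik (1991).

\begin{lemma}\label{lem:trace}
Uniformly over the weights $f$ that satisfy \eqref{eq:weight}:
\begin{enumerate}
\item[(i)] $K(\omega,\omega)\leq Cn/f(|\omega|\vee n^{-1})$, so that $\K(\omega)\leq Cn\max(1,|n\omega|^{\epsilon-1})$.
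\item[(ii)] $\K(\omega)/n\to1$ as $n|\omega|\to\infty$.
\item[(iii)] For Lipschitz $g$, $[g]\leq C\sum_{j\geq0}\sup\{|\omega g'(\omega)|:2^{-j-1}\leq\omega/\pi\leq2^{-j}\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Recall that $K(\omega,\omega)=\sup_{P\in\mathcal P}|P(\omega)|^2/\|P\|^2$. By the two monotonicity properties, with distances taken on the circle,
\begin{equation*}
\max\Big\{\frac{f(\omega)}{f(\omega')},
\frac{\sin^2(\omega'/2)f(\omega')}{\sin^2(\omega/2)f(\omega)}\Big\}
\leq\Big(1+\frac{2|\omega-\omega'|}{|\omega|}\Big)^2.
\end{equation*}
Similarly, $f(1/n)/f(\omega')\leq C(1+n|\omega-\omega'|)^2$ if $|\omega|\leq1/n$. For a smooth $\chi$ with compact support, let $\chi_n(x)=\sum_j\chi(j/n)e^{ijx}$. Then $|\chi_n(x)|\leq Cn(1+n|x|)^{-4}$ and $(2\pi n)^{-1}\int|\chi_n|^2\to\int\chi^2$.

If $\chi=1$ on $[0,1]$, convolution with $\chi_n$ reproduces $\mathcal P$. The Cauchy-Schwarz inequality gives
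\begin{equation*}
K(\omega,\omega)\leq\frac1{2\pi}\int\frac{|\chi_n(\omega-\omega')|^2}{f(\omega')}\dd\omega'.
\end{equation*}
This proves (i), and shows that $\limsup\K/n\leq\int\chi^2$ in (ii). If instead $\chi$ is supported in $(0,1)$, the choice $P(\omega')=(e^{i\omega'}-1)\chi_n(\omega'-\omega)$ gives $\liminf\K/n\geq(\int\chi)^2/\int\chi^2$. Both bounds can be made arbitrarily close to one.

For (iii), let $\rho=1-2^{-j}$ and $U_j(\omega)=(e^{i\omega}-\rho)/(1-\rho e^{i\omega})$. Then $|U_j|=1$, and multiplication by $U_j$ maps a subspace of $\mathcal P$ of codimension one into $\mathcal P$. Identity \eqref{eq:defect}, which also holds for complex functions, gives $[U_j]\leq1$. Up to a constant, write $g=\sum_jg_j$, where $g_j'$ is $g'$ restricted to the $j$th dyadic band and its reflection. On that band $|U_j'|\geq\epsilon2^j$. Thus $g_j$ is a Lipschitz function of $U_j$, with constant at most $C\sup|\omega g_j'|$. Now apply \eqref{eq:defect} and sum over $j$.
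\end{proof}

Let $\bar E$ be $E_{b_1}$ with $a$ replaced by $a_-$. For numbers $x,y\geq0$,
\begin{equation}\label{eq:comm}
|\omega g'|\leq xE_a+y\bar E\quad\Longrightarrow\quad
[g]\leq C\big(x\log^2n+y\log^2(eT)\big).
\end{equation}
To see this, apply (iii) to $\tilde g(\omega)=g(|\omega|\vee n^{-1})$. The difference $g-\tilde g$ lives on $|\omega|<1/n$ and is bounded by $C(x\log n+y\log(eT))(1+|\log|n\omega||)^2$. Its $\K$-norm is controlled by (i).

\begin{proof}[Proof of Theorem \ref{thm:lan}]
Write $f_0=f_{\vartheta_0}$, $\delta=\vartheta-\vartheta_0$, $\ell=\log(f_\vartheta/f_0)$ and $\sigma_\iota=r_\iota^{-1}\partial_\iota\log f_\vartheta$. Then $\ell=u^\top\bar\sigma$, where $\bar\sigma$ is the average of $\sigma$ over the segment from $\vartheta_0$ to $\vartheta$. Put $\|g\|_n^2=(n/4\pi)\int g^2\dd\omega$. Since $r_{b_i}\geq r_n\geq\sqrt T$ eventually and $r_n\to\infty$, we have $\log^2(eT)=o(r_{b_i})$.

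\emph{Step 1: The location of the scores.} Call $\eta$ and $a$ high coordinates. Call $b_i$ high, critical or low according as $ia_0$ is below, equal to or above $1/2$. To the three classes we attach the windows
\begin{equation*}
\{|\omega|\geq1/A\},\qquad\{A\Delta\leq|\omega|\leq1/A\},\qquad
\{\Delta/A\leq|\omega|\leq A\Delta\}.
\end{equation*}
We let $n\to\infty$ and then $A\to\infty$. Consider points of $\mathcal B$ with $(a-a_0)\log\Delta\to0$. Direct integration shows that $\|E_\iota\|_n=O(r_\iota)$, and that the part of this norm outside the window of $\iota$ is $o(r_\iota)$. By \eqref{eq:envelope}, scores from different classes are asymptotically orthogonal.

Lemma \ref{lem:tail} gives the following approximations, uniformly on the respective windows:
\begin{align*}
\text{high:}\quad&\partial_\eta\log f_\vartheta=1,\qquad
\partial_a\log f_\vartheta=\partial_a\log\varphi_a+o(1),\\
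&\partial_{b_i}\log f_\vartheta=(-1)^iq_i\Delta^{ia_0}
\big(\varphi_{(i+1)a}/\varphi_a+o(1)\big);\\
\text{critical:}\quad&\partial_{b_i}\log f_\vartheta=(-1)^iq_i\lambda^{-1/2}
\big(k_{(i+1)a}/k_a+o(1)\big);\\
\text{low:}\quad&\partial_{b_i}\log f_\vartheta=\partial_{b_i}\log F(\lambda)+o(1).
\end{align*}
Hence the Gram matrix of $\sigma$ at $\vartheta_0$ in the norm $\|\cdot\|_n$ converges to a block diagonal matrix $\mathcal I$.

For a high or critical $b_i$ we have $(i+1)a\leq1$, so $k_{(i+1)a}>0$. The high functions behave as $1$, $\log(1/\omega)$ and $\omega^{-ia}$ at zero. They are therefore linearly independent, and by analyticity they are so on every interval. A linear relation between the $\partial_{b_i}F$ would give the same relation between the derivatives of \eqref{eq:variogram}. This is impossible, since $\partial(d_1,\dots,d_J)/\partial b$ is triangular with diagonal $q_i\neq0$. Thus $\mathcal I$ is positive definite. Taking the Schur complement within the block of $\beta$ gives the three formulas for $I_\beta$.

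\emph{Step 2: Local asymptotic normality.} Fix $u$, use the weight $f_0$, and put $g=e^\ell-1$. By \eqref{eq:envelope}, $\ell$ and $\sigma$ tend to zero uniformly on $|\omega|\geq1/n$. On the complement they are bounded by $o(1)(1+|\log|n\omega||)$. By Lemma \ref{lem:trace}(i), the complement contributes $o(1)$ to the $\K$-norms of $g$ and $\sigma$. It follows that the operator norms of $M_g$ and $M_{\sigma_\iota}$ tend to zero. With $\sigma$ evaluated at $\vartheta_0$, Step 1 also gives
\begin{equation*}
\|M_g-M_{u^\top\sigma}\|_F\leq\|g-u^\top\sigma\|_\K\to0.
\end{equation*}
By \eqref{eq:comm}, $[\sigma_\iota]\to0$. On each relevant window $n|\omega|$ diverges, because $T\geq1$ and because $T\to\infty$ if there is a low coordinate. Lemma \ref{lem:trace}(ii) and \eqref{eq:defect} now yield $\frac12\tr(M_{\sigma_\iota}M_{\sigma_{\iota'}})\to\mathcal I_{\iota\iota'}$.

Let $\xi\sim N(0,I)$ be the standardized data. Then
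\begin{align*}
2\log L(u)&=-\log\det(I+M_g)+\xi^\top\big(I-(I+M_g)^{-1}\big)\xi\\
&=\xi^\top M_g\xi-\tr M_g-\tfrac12\|M_g\|_F^2+o_\PP(1).
\end{align*}
This is the stated expansion, with $S_{n,\iota}=(\xi^\top M_{\sigma_\iota}\xi-\tr M_{\sigma_\iota})/2$. The operator norms vanish, so $S_n$ is asymptotically normal by Lyapunov's theorem.

\emph{Step 3: Global separation.} Now use the weight $f_\vartheta+f_0$ and put $g=\tanh(\ell/2)$. Diagonalizing the two covariance matrices simultaneously gives
\begin{equation*}
\E L(u)^{1/2}=\det(I-M_g^2)^{1/4}\leq\exp(-\|M_g\|_F^2/4).
\end{equation*}
Choose $A_0$ such that $\K\geq n/2$ on $\Omega=\{|\omega|\geq A_0/n\}$. We claim that, for large $n$ and uniformly on $\mathcal B$,
\begin{equation}\label{eq:sep}
\|g1_\Omega\|_n^2\geq\epsilon\min(|u|^2,n).
\end{equation}
Suppose that the ratio of $\|g1_\Omega\|_n^2$ to $\min(|u|^2,n)$ tends to zero along a sequence. On $[1,\pi]$,
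\begin{equation*}
\ell=\delta_\eta+\log(\varphi_a/\varphi_{a_0})+O(\Delta^{a_-}),
\end{equation*}
and $\ell\to0$ in measure there. As $\varphi_a/\varphi_{a_0}$ is constant only for $a=a_0$, we get $\delta_\eta,\delta_a\to0$. Linear independence then gives $|\delta_\eta|+|\delta_a|\leq o(|u|/\sqrt n)+C\Delta^{a_-}$. Since $|u|/\sqrt n\leq|\delta_\eta|+|\delta_a|+C\Delta^\epsilon$, it follows that $|\delta_\eta|+|\delta_a|=O(\Delta^\epsilon)$.

Thus Step 1 applies along the segment. Also, $\ell$ is bounded on $|\omega|\geq\Delta/A$, where consequently $|\ell|\leq C_A|g|$. For $A\geq A_0$, the relevant windows eventually lie in $\Omega$. Passing to a subsequence with $u/|u|\to x$, we obtain $\|x^\top\bar\sigma\|_n\to0$. By asymptotic orthogonality, this holds within each class.

The averages of the $q_i$ are bounded away from zero, so the high and critical entries of $x$ vanish. Hence $x$ has a nonzero low entry. Any $\delta_{b_i}$ that is not low is then $o(|\delta_b|)$, because its rate is faster. Along a further subsequence, $\sqrt T$ times the low part of $x^\top\bar\sigma$ therefore converges, locally uniformly in $\lambda>0$, to
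\begin{equation*}
\lim|\delta_b|^{-1}\log(F_b/F_{b_0}),
\end{equation*}
where both densities are evaluated at a common $(c,a_0)$. If $\delta_b\to0$, this function is nonzero by the linear independence in Step 1. Otherwise it is nonzero because $(d_1,\dots,d_J)$ determines $b$. This contradiction proves \eqref{eq:sep}.

By \eqref{eq:envelope} and \eqref{eq:comm},
\begin{equation*}
[g]\leq C\big(|\delta_a|\log^2n+|\delta_b|\log^2(eT)\big)
=o\big(\min(|u|,\sqrt n)\big).
\end{equation*}
Together with \eqref{eq:defect} and \eqref{eq:sep}, this gives
\begin{equation}\label{eq:affinity}
\E L(u)^{1/2}\leq\exp\big(-\epsilon\min(|u|^2,n)\big).
\end{equation}
In addition, $f_\vartheta\geq\epsilon e^\eta$ and $\gamma(0)\leq Cne^\eta$. So the eigenvalues of $\Sigma_{f_0}^{-1}\Sigma_{f_\vartheta}$ lie in $e^{\delta_\eta}[n^{-C},n^C]$. For $|\delta_\eta|\geq C'\log n$ with $C'$ large, the bound therefore improves to $\exp(-\epsilon n|\delta_\eta|)$.

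\emph{Step 4: The estimator.} We follow the strategy of Ibragimov and Has'minskii (1981). Under $\vartheta$, each entry of $\nabla_u\log L$ is a centered Gaussian quadratic form. Its standard deviation is at most $\|\sigma_\iota\|_\K\leq C\Delta^{-2|\delta_a|}$. This is $O(1)$ if $|u|\leq n^{1/4}$, and it is always $O(n^2)$. Hence $\E[L|\nabla\log L|^{20}]\leq C(1+|u|)^C$. Two applications of the Cauchy-Schwarz inequality give
\begin{equation*}
\E\big[L^{1/2}(1+|\nabla\log L|^5)\big]\leq C(1+|u|)^C(\E L^{1/2})^{1/2}.
\end{equation*}
Partition the range of $u$ into boxes with sides between one and two. As $\dim u\leq4$, Morrey's inequality bounds the supremum and a H\"older norm of $L^{1/10}$ on each box by its $W^{1,5}$-norm. The fifth power of that norm is at most $C\int L^{1/2}(1+|\nabla\log L|^5)\dd u$. Summing over the boxes and using Step 3, we find for all $\rho>0$ that
\begin{equation}\label{eq:ld}
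\PP(|\hat u|>\rho)\leq\E\sup_{|u|>\rho}L(u)^{1/2}
\leq C\exp\big(-\epsilon\min(\rho^2,n)\big).
\end{equation}
The H\"older bound shows that $L^{1/10}$ is tight on compact sets. Thus the expansion of Step 2 is uniform on compact sets, and \eqref{eq:ld} yields $\hat u=\mathcal I^{-1}S_n+o_\PP(1)$.

For the last assertion, move $\beta$ by a small fixed $\delta$ and keep the other coordinates. With the weight $f_0$ and $g=e^\ell-1$, Lemma \ref{lem:trace}(i) and \eqref{eq:envelope} give $\|M_g\|_F\leq C|\delta|\sqrt T$. By Pinsker's inequality, the total variation distance between the two laws stays below $1/2$. This rules out consistency at both points.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mis}]
Put $r^2=n\Delta^{2a_0}$, so that $T\log(1/\Delta)=o(r^2)$. Let $f_0$ and $\PP_0$ be the spectral density and the law of the true sample, and set
\begin{equation*}
x=\Delta^{-a_0}\big(\eta-\log(c_0\Delta^{a_0}),\,a-a_0\big).
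\end{equation*}

\emph{Step 1: Localization.} Take an interior Cauchy parameter with $(c,a)=(c_0,a_0)$, spectral density $f_*$ and law $\PP_*$. Use the weight $f_*$ and put $h=f_0/f_*$. Jensen's inequality, applied to each eigenvector of $M_h$, gives $\log\det M_h\geq\tr M_{\log h}$. So the Kullback-Leibler divergence satisfies
\begin{equation*}
\mathrm{KL}(\PP_0\|\PP_*)\leq\frac1{4\pi}\int(h-1-\log h)\K\,\dd\omega.
\end{equation*}
Fix a large $A$. For $\lambda>A$ we have $|h-1|\leq C\lambda^{-a_0}\leq1/2$, and this range contributes $O(r^2)$. For $\lambda\leq A$, Lemma \ref{lem:trace}(i) gives $K(\omega,\omega)\leq C_AT$, so the integral of $h\K$ is $O(T)$. Aliasing ensures that $f_0\geq\epsilon\Delta^{a_0}$. Hence $-\log h\leq C(\log(1/\Delta)+|\log\lambda|)$, which contributes $O(T\log(1/\Delta))$ on this range. The divergence is therefore $O(r^2)$.

Every event $E$ satisfies $\PP_0(E)\log(1/\PP_*(E))\leq\mathrm{KL}(\PP_0\|\PP_*)+\log2$. Under $\PP_*$ we may use \eqref{eq:ld} with $\rho=Mr$. This gives $\limsup\PP_0(|\hat x|>M)\leq C/M^2$, so $\hat x=O_\PP(1)$.

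\emph{Step 2: The random part of the likelihood.} As the weight, now take a Cauchy density $f_\dagger$ with $(c,a,\beta)=(c_0,a_0,2)$, enlarging $\mathcal B$ if necessary. Let $d_\dagger$ be its value of $d_1$. Its continuous spectral density is comparable to $(1+\lambda)^{-1-a_0}$, so $\K\leq Cn$. Put $g=f_\vartheta/f_\dagger-1$. Uniformly over the points of $\mathcal B$ with $|x|\leq M$,
\begin{equation}\label{eq:g}
1+g\geq\epsilon,\qquad|g|\leq C\lambda^{-a_0}\ \text{ for }\lambda\geq1,\qquad
\int_{\lambda\leq A}|g|\K\,\dd\omega\leq C_AT.
\end{equation}
Let $\xi$ be the data standardized by $f_\dagger$, and put $Q=I-(I+M_g)^{-1}$. The MLE minimizes
\begin{equation*}
D(\vartheta)=\log\det(I+M_g)-\xi^\top Q\xi.
\end{equation*}
The operator norm of $Q$ is bounded. Its derivatives in $(x,b)$ are of the form $(I+M_g)^{-1}M_{\partial g}(I+M_g)^{-1}$. Their Frobenius norms are at most $C$ times those of the score matrices at $\vartheta$, and hence $O(r)$. As $Q$ vanishes at $f_\dagger$, also $\|Q\|_F=O(r)$.

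Split $Y$ into independent parts with frequencies above and below $A$, and write $\xi=\xi_1+\xi_2$ accordingly. Then $\E|\xi_2|^2\leq C_AT$, as in Step 1. The covariance matrix of $\xi_1$ is $I+M_{g_0}$, where $|g_0|\leq C(1+\lambda)^{-a_0}$ for $\lambda>A$ and $|g_0|\leq C$ elsewhere. We have $\xi_2^\top Q\xi_2=O_\PP(T)$ uniformly. The variable $\xi_1^\top Q\xi_1+2\xi_1^\top Q\xi_2$, after centering, has $L^5$-norm $O(r\sqrt T)$. So do its derivatives in $(x,b)$. By Morrey's inequality its supremum is $o_\PP(r^2)$. Thus, uniformly,
\begin{equation}\label{eq:D}
D(\vartheta)=\log\det(I+M_g)-\tr Q-\tr(QM_{g_0})+o_\PP(r^2).
\end{equation}

\emph{Step 3: The limit.} Let $g'$ and $g_0'$ denote $g$ and $g_0$ multiplied by the indicator of $\lambda>A$. The trace norm of any $M_h$ is at most $\tr M_{|h|}$. On matrices bounded below by $\epsilon I$, the inverse and the log-determinant are Lipschitz in trace norm. By \eqref{eq:g}, replacing $(g,g_0)$ by $(g',g_0')$ therefore changes \eqref{eq:D} by $O_A(T)$. The operator norm of $M_{g'}$ is $O(A^{-a_0})$, so a Taylor expansion gives
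\begin{equation*}
D(\vartheta)=\tfrac12\|M_{g'}\|_F^2-\tr(M_{g'}M_{g_0'})+O(A^{-a_0}r^2)+o_\PP(r^2).
\end{equation*}
Put $\phi=\varphi_{2a_0}/\varphi_{a_0}$ and $\psi=\partial_a\log\varphi_a|_{a=a_0}$. By Lemma \ref{lem:tail} and Assumption \ref{ass:truth},
\begin{equation*}
\Delta^{-a_0}g'=x_1+x_2\psi-(d_1-d_\dagger)\phi+o(1),\qquad
\Delta^{-a_0}g_0'=-(\bar d-d_\dagger)\phi+o(1).
\end{equation*}
These relations hold in $L^2(\dd\omega)$, uniformly in $\vartheta$, because $|\omega|^{-a_0}$ is a square integrable envelope. For smooth $h$ supported away from zero, Lemma \ref{lem:trace} gives $n^{-1}\|M_h\|_F^2\to(2\pi)^{-1}\int h^2$. Since $\K\leq Cn$, this extends to all even $h\in L^2$. Letting $A\to\infty$, we conclude that
\begin{equation*}
r^{-2}D(\vartheta)=\frac1{4\pi}\int\big(x_1+x_2\psi-(d_1-\bar d)\phi\big)^2\dd\omega
+\text{constant}+o_\PP(1),
\end{equation*}
uniformly for $|x|\leq M$.

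The integral is a positive definite quadratic form in $(x,d_1-\bar d)$. The admissible set of $(x,d_1)$ converges to $\R^2\times[d_-,d_+]$. On that set the form has a unique minimizer, and its $d_1$ is the point nearest to $\bar d$. With Step 1, this proves the convergence of $\hat H$ and $\hat d_1$. The two consequences follow because $d_1=s(1+\beta/a)/2$ is strictly increasing in $s$ and $\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cl}]
Set $\mu=0$. In each tuple, keep the first observation and replace the others by $\Delta^{-a_0/2}(Y_{(i+j)\Delta}-Y_{i\Delta})$. This changes the criterion by a constant. Let $\Gamma_a$ be the positive definite matrix with entries $j^a+l^a-|j-l|^a$, indexed by the nonzero elements of the tuple. Put $\tilde c=c\Delta^{a-a_0}$. By \eqref{eq:variogram}, the model covariance matrix is
\begin{equation*}
\Sigma=(1+O(\Delta^\epsilon))\operatorname{diag}(\nu^2,\tilde c\,\Gamma_a)
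\end{equation*}
in the sense of quadratic forms, uniformly on $\Theta$. In the same sense, the matrix of sample second moments is
\begin{equation*}
\hat\Sigma=(1+O_\PP(\Delta^\epsilon))\operatorname{diag}(v_n,c_0\Gamma_{a_0}),
\qquad v_n=n^{-1}\textstyle\sum_iY_{i\Delta}^2\pto\var(Y_0).
\end{equation*}
Indeed, $v_n$ converges because $T\to\infty$ and the true ACF vanishes at infinity. The frequencies below a large constant contribute $O(\Delta^{2-a_0})$ to the variance of a scaled increment. The remaining part has a bounded spectral density, so its sample moments have variance $O(1/n)=O(\Delta)$. Their means are $c_0\Gamma_{a_0}+O(\Delta^\epsilon)$ by Assumption \ref{ass:truth}. The cross moments are $O_\PP(\Delta^{a_0/2})$, by the identity $2y(y'-y)=y'^2-y^2-(y'-y)^2$ and telescoping.

The MCLE minimizes a sum over tuples, with weights tending to one, of the losses
\begin{equation*}
\tr(\Sigma^{-1}\hat\Sigma-I)-\log\det(\Sigma^{-1}\hat\Sigma)\geq0.
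\end{equation*}
The point $(\nu^2,a,\beta)=(v_n,a_0,a_0c_0/v_n)$ is admissible with probability tending to one, and its losses are $O_\PP(\Delta^\epsilon)$. At the MCLE, all eigenvalues of $\Sigma^{-1}\hat\Sigma$ are therefore $1+O_\PP(\Delta^{\epsilon/2})$. This gives $\hat\nu^2/v_n\pto1$. It also gives $\tilde c\,j^{\hat a}=c_0j^{a_0}(1+O_\PP(\Delta^{\epsilon/2}))$ for two distinct lags $j$. Hence $(\hat a-a_0)\log\Delta\pto0$ and $\hat c\pto c_0$. It follows that $\hat\beta=\hat a\hat c/\hat\nu^2\pto\beta^*$.

An fOU process driven by a standard fractional Brownian motion has $c_0=1/2$ and variance $H_0\Gamma(2H_0)\kappa^{-2H_0}$. This gives the last formula.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:price}]
The signs of the returns are independent of their absolute values and carry no information. Let $I_i=[(i-1)\Delta,i\Delta]$ and
\begin{equation*}
Z_i=\log\frac{(X_{i\Delta}-X_{(i-1)\Delta})^2}{\Delta}=V_i+e_i,\qquad
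V_i=\log\Big(\frac1\Delta\int_{I_i}e^{Y_t}\dd t\Big).
\end{equation*}
The $e_i$ are independent $\log\chi^2_1$ variables with variance $\pi^2/2$, and they are independent of $Y$. The gradient of $V_i$ with respect to the path is the probability density $p_i(t)=\Delta^{-1}e^{Y_t-V_i}1_{I_i}(t)$.

Let $\bar Y_i$ be the average of $Y$ on $I_i$, and put $N_i=V_i-\bar Y_i$. Then $0\leq N_i\leq\Delta^{-1}\int_{I_i}(e^{Y_t-\bar Y_i}-1)\dd t$. For any Gaussian process with a spectral density at most $C|\lambda|^{-1-a}$, which includes the Cauchy class, it follows that
\begin{equation}\label{eq:moments}
\|N_i\|_{L^m}+\|\Delta p_i(t)-1\|_{L^m}\leq C_m\Delta^{a/2},\qquad t\in I_i,\quad m\geq1.
\end{equation}

\emph{Part 1.} Let $F^{(0)}$ correspond to $\theta_0$. Let $F^{(1)}$ arise by adding a small $\delta$ to $\beta$ at fixed $(c,a)$. Put $\Lambda=\Delta^{-1/(1+a)}$, so that $\varrho_n^2\asymp T\int_1^\Lambda\lambda^{-2a}\dd\lambda$. Let $\tilde F$ equal $F^{(1)}$ on $|\lambda|\leq\Lambda$ and $F^{(0)}$ elsewhere.

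First compare $F^{(0)}$ with $\tilde F$ on a grid of mesh $2^{-j}\Delta$ in $[0,T]$. The relative difference $g$ of the sampled spectral densities vanishes for $\lambda>\Lambda$. Elsewhere it is at most $C|\delta|E_{b_1}(1+\lambda^{-C|\delta|})$. Lemma \ref{lem:trace}(i) gives $\|M_g\|_F\leq C|\delta|\varrho_n$, uniformly in $j$. When this is small, Pinsker's inequality and $j\to\infty$ show that the laws of the paths on $[0,T]$ are within $C|\delta|\varrho_n$ in total variation. The same then holds for the laws of $Z$.

Next compare $\tilde F$ with $F^{(1)}$. We interpolate and move the derivatives onto the noise, a device that Zhang and Xiao (2026) use in discrete time. For a measurable $\psi$ with $|\psi|\leq1$, put $\Psi(v)=\E\psi(v+e)$. If $\zeta$ is the density of $e_i$, then $\zeta'/\zeta$ and $\zeta''/\zeta$ are centered and square integrable. By independence, for any symmetric matrix $G$ and vector $y$,
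\begin{equation*}
\Big|\sum_{i,j}G_{ij}\partial_i\partial_j\Psi\Big|+\Big|\sum_iy_i\partial_i\Psi\Big|
\leq C(\|G\|_F+|y|).
\end{equation*}
Let $D$ be the difference of the two ACFs. Along the linear interpolation between them, Gaussian integration by parts shows that the derivative of $\E\Psi(V)$ is $\frac12\E[\sum G_{ij}\partial_i\partial_j\Psi(V)+\sum y_i\partial_i\Psi(V)]$, where
\begin{align*}
G_{ij}&=\iint D(t-t')p_i(t)p_j(t')\dd t\dd t',\\
y_i&=\iint\big(D(0)-D(t-t')\big)p_i(t)p_i(t')\dd t\dd t'.
\end{align*}
The Fourier transform of $D$ is bounded by $C|\delta||\lambda|^{-1-2a}1_{\{|\lambda|>\Lambda\}}$. By \eqref{eq:moments} and Plancherel's theorem,
\begin{equation*}
\E\|G\|_F^2\leq C\Delta^{-2}T\delta^2\Lambda^{-1-4a}=C\delta^2T\Lambda^{1-2a},\qquad
|y|^2\leq C\delta^2n\Delta^{4a}\leq C\delta^2T\Lambda^{1-2a}.
\end{equation*}
So these laws of $Z$ are also within $C|\delta|\varrho_n$ in total variation. Take $\delta=2\epsilon/\varrho_n$ with $\epsilon$ so small that the total distance is at most $1/2$. Le Cam's two-point bound completes the proof of Part 1.

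\emph{Part 2: The statistics.} Fix an integer $k$ and put $\tau=k\Delta$. Divide the sample into $M=\lfloor n/(2k)\rfloor$ disjoint blocks of length $2k$. Let $W_l=\sum_i\psi_{li}Z_i$, where $\psi_{li}$ equals $-1/k$ on the first half of block $l$, $1/k$ on its second half, and zero elsewhere. Put
\begin{equation*}
Q_k=\frac1M\sum_lW_l^2-\frac{\pi^2}k,\qquad m_k(\theta)=\E_\theta Q_k.
\end{equation*}
Neither depends on $\mu$. Let $\tilde\theta_k$ minimize $\max_{j=0,1,2}|\log Q_{2^jk}-\log m_{2^jk}(\theta)|$ over the parameter space, with an arbitrary value if some $Q_{2^jk}\leq0$. We show that there is $\tau_0>0$ such that, if $\epsilon\Delta^{1/(1+a_0)}\leq\tau\leq\tau_0$ and $\tau/T\to0$, then
\begin{equation}\label{eq:md}
|\tilde a_k-a_0|+\tau^{a_0}|\tilde\beta_k-\beta_0|=O_\PP\big((\tau/T)^{1/2}\big),
\end{equation}
uniformly in the true parameter.

We use one elementary bound. Suppose a function $G$ integrates to zero on each cell of a grid of mesh $h$. Its antiderivative then has $L^2$-norm at most $h\|G\|_2$. Since $|\lambda|^{-1-a}\leq h^{1+a}+h^{a-1}\lambda^{-2}$, any process with a spectral density at most $C|\lambda|^{-1-a}$ satisfies
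\begin{equation}\label{eq:cell}
\var\Big(\int G(t)Y_t\dd t\Big)\leq Ch^{1+a}\|G\|_2^2.
\end{equation}

\emph{The variance.} As $1/k\leq C\tau^{a_0}$, \eqref{eq:moments} gives $\|W_l\|_{L^4}^2\leq C\tau^{a_0}$. The gradient of $Q_k$ in $Y$ is $G=(2/M)\sum_{l,i}W_l\psi_{li}p_i$. It integrates to zero on each block, and $\E\|G\|_2^2\leq C\tau^{a_0-1}/M$. The gradient in $e$ has an expected squared norm of at most $C\tau^{a_0}/(Mk)$. Apply the Poincar\'e inequality, which holds for the Gaussian path and for the log-concave law of each $e_i$. With \eqref{eq:cell}, it gives
\begin{equation}\label{eq:varQ}
\var(Q_k)\leq C\tau^{2a_0}/M.
\end{equation}

\emph{The mean.} Here gradients are taken in $(\log c,a,\beta)$. Write $m_k=\E(W^Y+W^N)^2$, where $W^Y=\sum_i\psi_{1i}\bar Y_i$ and $W^N=\sum_i\psi_{1i}N_i$. Integrating the series \eqref{eq:variogram} term by term,
\begin{equation*}
\E(W^Y)^2=c\big(A_a\tau^a-d_1A_{2a}\tau^{2a}+\cdots\big),\qquad
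A_x=\frac{8(2^x-1)}{(x+1)(x+2)}.
\end{equation*}
To control $W^N$, realize all the processes as $F^{1/2}$ applied to one white noise. Let $\dot Y$ be the mean-square derivative in a parameter. Its spectral density is $F(\partial\log F)^2/4$. For any $a'<a$ close to $a$, the spectral densities of both $Y$ and $\dot Y$ are at most $C|\lambda|^{-1-a'}$.

The variables $W^N$ and $\dot W^N=\sum_i\psi_{1i}\int_{I_i}(p_i-1/\Delta)\dot Y\dd t$ are centered, by stationarity. Their gradients in $Y$ and $\dot Y$ are, on each $I_i$, of the form
\begin{equation*}
\psi_{1i}(p_i-1/\Delta)\qquad\text{or}\qquad
\psi_{1i}\,p_i\Big(\dot Y-\int p_i\dot Y\dd t\Big).
\end{equation*}
These integrate to zero on each $I_i$, and their total expected squared norms are at most $C\Delta^{a'-1}/k$. The Gaussian Poincar\'e inequality and \eqref{eq:cell} give $\E(W^N)^2+\E(\dot W^N)^2\leq C\Delta^{2a'}/k$. Also, $\E(\dot W^Y)^2\leq C\tau^{a'}$. By the Cauchy-Schwarz inequality, for any fixed $\epsilon'>0$,
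\begin{equation}\label{eq:logm}
\begin{split}
&\log m_k=\log(cA_a\tau^a)-d_1(A_{2a}/A_a)\tau^a+\mathcal R,\\
&|\mathcal R|+|\nabla\mathcal R|\leq C\tau^{2a}|\log\tau|
+C\Delta^{a+1/2-\epsilon'}\tau^{-(1+a)/2}.
\end{split}
\end{equation}
The last term is always $O(\Delta^{a/2-\epsilon'})$, as $\tau\geq\Delta$. At $a=a_0$, the lower bound on $\tau$ makes it $O(\tau^{a_0}\Delta^{a_0^2/(1+a_0)-\epsilon'})$, which is $o(\tau^{a_0})$ for small $\epsilon'$.

\emph{Inversion.} Move from $\theta_0$ to $\theta$ by first changing $\beta$ at fixed $(c_0,a_0)$, and then changing $(\log c,a)$. Define $x_1$ as the change in $\log(cA_a\tau^a)$, and put
\begin{equation*}
x_2=(a-a_0)\log2,\qquad x_3=\frac{A_{2a_0}}{2a_0A_{a_0}}\tau^{a_0}(\beta-\beta_0).
\end{equation*}
The change in $(\log c,a)$ is at most $C|x||\log\tau|$. Hence \eqref{eq:logm} gives, for $j=0,1,2$,
\begin{equation*}
\log m_{2^jk}(\theta)-\log m_{2^jk}(\theta_0)=x_1+jx_2-2^{ja_0}x_3+\text{error}.
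\end{equation*}
The error is an arbitrarily small multiple of $|x|$ once $\tau_0$ and $\Delta$ are small. The three sequences $1$, $j$ and $2^{ja_0}$ are linearly independent, uniformly in $a_0$. At $\tilde\theta_k$ we therefore have $|x|\leq C\max_j|\log Q_{2^jk}-\log m_{2^jk}(\theta_0)|$. Now \eqref{eq:md} follows from \eqref{eq:varQ}.

\emph{The choice of $k$.} A pilot estimate with $\tau\asymp\Delta^{1/2}$ satisfies $\tilde a-a_0=O_\PP(\Delta^{1/4})$. If $\tilde a<1/2$, let $k$ be the smallest power of two with $k\Delta\geq\Delta^{1/(1+\tilde a)}$. Otherwise, let $k=\lfloor\tau_0/\Delta\rfloor$. If $a_0<1/2$, then with probability tending to one $k$ is one of three deterministic values, each with $\tau\asymp\Delta^{1/(1+a_0)}$. If $a_0>1/2$, the second choice is made with probability tending to one. In both cases \eqref{eq:md} gives $\tilde\beta-\beta_0=O_\PP(1/\varrho_n)$.
\end{proof}

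\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Anderes, E. (2010). On the consistent separation of scale and variance for Gaussian random fields. \emph{Annals of Statistics} 38.
\item Bennedsen, M., K. Christensen and P. K. Christensen (2026). To be or not to be: Roughness or long memory in volatility? arXiv:2403.12653.
\item Bennedsen, M., A. Lunde and M. S. Pakkanen (2022). Decoupling the short- and long-term behavior of stochastic volatility. \emph{Journal of Financial Econometrics} 20.
\item Bevilacqua, M. and T. Faouzi (2019). Estimation and prediction of Gaussian processes using generalized Cauchy covariance model under fixed domain asymptotics. \emph{Electronic Journal of Statistics} 13.
\item Brouste, A. and M. Fukasawa (2018). Local asymptotic normality property for fractional Gaussian noise under high-frequency observations. \emph{Annals of Statistics} 46.
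\item Cai, C., Y. Shang and C. Zhang (2026). Local asymptotic normality for mixed fractional Ornstein-Uhlenbeck process under high-frequency observation. arXiv:2603.16785.
\item Cheridito, P. (2001). Mixed fractional Brownian motion. \emph{Bernoulli} 7.
\item Cheridito, P., H. Kawaguchi and M. Maejima (2003). Fractional Ornstein-Uhlenbeck processes. \emph{Electronic Journal of Probability} 8.
\item Chong, C. H., M. Hoffmann, Y. Liu, M. Rosenbaum and G. Szymanski (2024). Statistical inference for rough volatility: Minimax theory. \emph{Annals of Statistics} 52.
\item Comte, F. and E. Renault (1998). Long memory in continuous-time stochastic volatility models. \emph{Mathematical Finance} 8.
\item Gatheral, J., T. Jaisson and M. Rosenbaum (2018). Volatility is rough. \emph{Quantitative Finance} 18.
\item Gloter, A. and M. Hoffmann (2007). Estimation of the Hurst parameter from discrete noisy data. \emph{Annals of Statistics} 35.
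\item Gneiting, T. and M. Schlather (2004). Stochastic models that separate fractal dimension and the Hurst effect. \emph{SIAM Review} 46.
\item Ibragimov, I. A. and R. Z. Has'minskii (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.
\item Lim, S. C. and L. P. Teo (2009). Gaussian fields and Gaussian sheets with generalized Cauchy covariance structure. \emph{Stochastic Processes and their Applications} 119.
\item M\'at\'e, A., P. Nevai and V. Totik (1991). Szeg\H{o}'s extremum problem on the unit circle. \emph{Annals of Mathematics} 134.
\item Simas, A. B. and J. Wallin (2026). Local asymptotic normality for spectral-tail likelihoods under fixed-domain sampling. arXiv:2610.09105.
\item Stein, M. L. (1999). \emph{Interpolation of Spatial Data}. Springer.
\item Takabatake, T., J. Yu and C. Zhang (2025). Optimal estimation for general Gaussian processes. arXiv:2509.04987.
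\item van Zanten, H. (2007). When is a linear combination of independent fBm's equivalent to a single fBm? \emph{Stochastic Processes and their Applications} 117.
\item Zhang, C. and W. Xiao (2026). Local asymptotic normality for partially observed fractional stochastic volatility models with non-Gaussian noise. arXiv:2612.36936.
\end{list}

\end{document}
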